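\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\inp}[2]{\langle #1,#2\rangle}

\title{A Short Proof of the Effect of Width and Depth on Gradient Diversity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gradient diversity indicates how large a batch stochastic gradient descent (SGD) can use before its convergence suffers. Chen, Wang, Zhao, Papailiopoulos and Koutris bounded an averaged form of this quantity from below for Gaussian linear networks of arbitrary widths and depth. We prove their theorem in about a page, using only the first two moments of the inner product of two vectors after one Gaussian layer. The proof gives better constants and shows that $d$ samples suffice in input dimension $d$. One further symmetry recovers their exact formulas.
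\end{abstract}

\section{Introduction}

Large batches reduce communication in distributed SGD, but they are useful only while the gradients in a batch differ enough from one another. Yin et al.~\cite{Yin} made this precise through \emph{gradient diversity}. Chen et al.~\cite{Chen} then related diversity to the architecture of a network. Their main theorem \cite[Theorem~3]{Chen} is a lower bound for multilayer linear networks that improves with width and deteriorates with depth.

The reciprocal of their bound is a sum with one term for each layer. Their proof obtains it from exact moments of individual partial derivatives, computed in seven lemmas and four intermediate theorems \cite[Appendix~C]{Chen}. This raises a question:
\begin{quotation}
\textit{Can the cost of each layer be seen directly, without evaluating the correlation between two gradients?}
\end{quotation}

\noindent\textbf{Our contribution}\quad
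We show that it can, by following two data points through the network. The proof has two steps.
\begin{enumerate}
\item Consider the mean squared inner product of the two signals, divided by its value for identical signals. A layer of width $K$ raises this \emph{overlap} by at most $1/(K+2)$. The data matrix is just one more layer, of width $d$.
\item The correlation between the two gradients at a layer is a weighted average of the overlap entering that layer and the overlap of the data.
\end{enumerate}
Averaging over the layers proves the theorem. We never expand a matrix product into entries or solve a recurrence, and a single computation handles both the numerator and the denominator of the diversity ratio.

\section{Related Work}

\paragraph{Gradient Diversity}
The notion and its link to batch size are due to \cite{Yin}. The effect of width and depth on the related notion of gradient confusion is studied in \cite{Sankararaman}. The only earlier proof we know of the theorem treated here is the one in \cite{Chen}. From it we keep the use of Isserlis' formula and the idea of cutting the network at one layer and averaging over that layer. The same paper has two separate theorems on two-layer networks, one for general weight distributions and one for nonlinear activations. They are not our subject.

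\paragraph{Moments of Random Linear Networks}
The one-layer identity \eqref{eq:layer} is a classical Wishart moment. Iterating it is also standard. Four-point recursions for linear networks appear in \cite{Yaida} and \cite[Chapter~3]{RYH}, and \cite{NicaOrtmann} solves the recursion exactly for several inputs. Our recursion \eqref{eq:rec} is of this kind, and we claim no novelty for it or for its solution. The role of the sum of reciprocal widths is familiar from \cite{HaninNica}.

\paragraph{Gradients at Initialization}
The variable $T$ in Lemma~\ref{lem:grad} is one layer's share of the neural tangent kernel \cite{Jacot}. For a single input, \cite{Littwin} relates its moments to those of the network output. Deng et al.~\cite[Theorem~2]{Deng} use Wishart moments to compute the expected Gram matrix of the population gradient of a linear network, in terms of recursively defined scalars. The trace of that matrix is one layer's cross term in our ratio, for a fixed teacher. What we add to these works is the short route to the diversity bound.

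\section{Setup and Preliminaries}

\paragraph{Linear Neural Networks}
A linear neural network (LNN) with $L\ge2$ layers has widths $K_0=d,K_1,\dots,K_{L-1},K_L=1$ and weights $W_\ell\in\R^{K_\ell\times K_{\ell-1}}$. A teacher network of the same shape, with weights $W^*_\ell$, labels the data $x_1,\dots,x_n\in\R^d$, where $n\ge2$. The predictions, labels and losses are
\[
\hat y_i=W_L\cdots W_1x_i,\qquad y_i=W_L^*\cdots W_1^*x_i,\qquad f_i=\tfrac12(\hat y_i-y_i)^2 .
\]
As in \cite[Appendix~C]{Chen}, all entries of the $W_\ell$, $W^*_\ell$ and $x_i$ are independent $\mathcal N(0,1)$ variables. With gradients taken in $(W_1,\dots,W_L)$, the quantity of interest is
\[
\rho=\frac{\E\big[n\sum_{i=1}^n\|\nabla f_i\|^2\big]}{\E\big\|\sum_{i=1}^n\nabla f_i\big\|^2}.
\]
Without the two expectations, this is the batch size bound of \cite{Yin}. Norms and inner products are Euclidean (Frobenius for matrices), and $\E Z^2$ means $\E[Z^2]$.

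\paragraph{One Gaussian Layer}
Let $u,v$ be fixed vectors and $g$ a standard Gaussian vector. The product $\inp gu\inp gv$ has mean $\inp uv$. By Isserlis' formula \cite{Isserlis}, its second moment is $\|u\|^2\|v\|^2+2\inp uv^2$. If $G$ has $K$ independent standard Gaussian rows, then $\inp{Gu}{Gv}$ is a sum of $K$ independent copies of this product. Hence
\begin{equation}\label{eq:layer}
\E\inp{Gu}{Gv}=K\inp uv,\qquad
\E\inp{Gu}{Gv}^2=K(K+1)\inp uv^2+K\|u\|^2\|v\|^2 .
\end{equation}
In particular, $\E\|Gu\|^4=K(K+2)\|u\|^4$.

\section{Main Results}

The second inequality below is the main theorem of \cite{Chen}, where it is stated for sufficiently large $n$. Appendix~\ref{app} contains the proofs.

\begin{theorem}\label{thm:main}
For all widths and all $n\ge2$,
\begin{equation}\label{eq:main}
\frac1\rho\le\frac1n+\frac1{d+2}+\frac1L\sum_{\phi=1}^{L-1}\frac{L-\phi}{K_\phi+2}.
\end{equation}
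In particular, if $K_0,\dots,K_{L-1}\ge2$ and $n\ge d$, then
\begin{equation}\label{eq:chen}
\rho\ge\frac{L}{\sum_{\phi=1}^{L-1}\frac{L-\phi}{K_\phi-1}+\frac{2L}{d-1}}.
\end{equation}
\end{theorem}

Each term of \eqref{eq:main} has a plain meaning. A fraction $1/n$ of the pairs $(i,j)$ have $i=j$. Layer $\phi$ adds at most $1/(K_\phi+2)$ to the overlap of any other pair, and this affects the $L-\phi$ later weight matrices out of $L$. The data play the part of layer $\phi=0$. When all hidden layers have width $K$, the bound reads
\[
\frac1\rho\le\frac1n+\frac1{d+2}+\frac{L-1}{2(K+2)}.
\]

Chen et al.\ deduce \eqref{eq:chen} from the exact formulas that open their Appendix~C. Our proof does not need these formulas, but it yields them in a few more lines.

\begin{theorem}[\cite{Chen}]\label{thm:exact}
Suppose $K_0,\dots,K_{L-1}\ge2$, and let $M=n^2\prod_{\ell=0}^{L-1}K_\ell(K_\ell+2)$. Then
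\begin{align*}
\E\Big[n\sum_{i}\|\nabla f_i\|^2\Big]&=ML\Big(1+\prod_{\ell=1}^{L-1}\frac{K_\ell}{K_\ell+2}\Big),\\
\E\sum_{i\ne j}\inp{\nabla f_i}{\nabla f_j}&=M\,\frac{n-1}{n}\Big(\sum_{\phi=0}^{L-1}\frac{L-\phi}{K_\phi-1}\prod_{\ell=0}^{\phi}\frac{K_\ell-1}{K_\ell+2}+\frac L{K_0}\prod_{\ell=0}^{L-1}\frac{K_\ell}{K_\ell+2}\Big).
\end{align*}
\end{theorem}

\section{Conclusion}

In a Gaussian linear network, gradients at different data points become correlated because the forward signals do, and each layer contributes at most the reciprocal of its width. This accounts for the whole bound of \cite{Chen}. Like the original theorem, the result concerns a ratio of expectations at random weights. It makes no claim about concentration or about the weights reached during training.

\newpage
\appendix
\section{Proofs for Multilayer LNNs}\label{app}

\subsection{Notation}

Regard the data as a Gaussian layer $W_0=[x_1\ \cdots\ x_n]$ with $K_0$ rows, acting on the standard basis $e_1,\dots,e_n$ of $\R^n$. The forward and backward signals at $W_a$ are
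\[
h_{a,i}=W_{a-1}\cdots W_0\,e_i,\qquad r_a=W_{a+1}^\top\cdots W_L^\top\in\R^{K_a},
\]
so that $h_{0,i}=e_i$, $h_{1,i}=x_i$ and $r_L=1$. Put $m_a=\prod_{\ell=0}^{a-1}K_\ell(K_\ell+2)$. Both $W_\ell$ and $W_{\ell+1}^\top$ have $K_\ell$ rows, so applying \eqref{eq:layer} one layer at a time gives
\begin{equation}\label{eq:norms}
\E\|h_{a,i}\|^4=m_a,\qquad \E\|r_a\|^4=m_L/m_a .
\end{equation}
The \emph{overlap} entering $W_a$ is $c_a=\E\inp{h_{a,1}}{h_{a,2}}^2/m_a$.

\subsection{Two Helper Lemmas}

\begin{lemma}\label{lem:overlap}
For $0\le a\le L$, we have $c_a\le s_a:=\sum_{\phi=0}^{a-1}\frac1{K_\phi+2}$.
\end{lemma}

\begin{proof}
We have $c_0=0$. Let $b_a=\E\big[\|h_{a,1}\|^2\|h_{a,2}\|^2\big]/m_a$, which is at most $1$ by Cauchy--Schwarz. For $a<L$, identity \eqref{eq:layer} with $G=W_a$ gives
\begin{equation}\label{eq:rec}
c_{a+1}=\frac{(K_a+1)c_a+b_a}{K_a+2}\le c_a+\frac1{K_a+2}.
\end{equation}
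Adding these inequalities proves the claim.
\end{proof}

\begin{lemma}\label{lem:grad}
Let $P=K_1\cdots K_{L-1}$. For $1\le a\le L$ and all $i,j$, equal or not,
\[
\E\inp{\nabla_{W_a}f_i}{\nabla_{W_a}f_j}=\frac{m_L}{m_a}\,\E\inp{h_{a,i}}{h_{a,j}}^2+P^2\,\E\inp{x_i}{x_j}^2 .
\]
\end{lemma}

\begin{proof}
Since $\hat y_i=\inp{W_a}{r_ah_{a,i}^\top}$, we have
\[
\inp{\nabla_{W_a}f_i}{\nabla_{W_a}f_j}=(\hat y_i-y_i)(\hat y_j-y_j)\,T,\qquad
T=\inp{r_ah_{a,i}^\top}{r_ah_{a,j}^\top}=\|r_a\|^2\inp{h_{a,i}}{h_{a,j}} .
\]
Neither $T$ nor the labels involve $W_a$. Given everything except $W_a$, the predictions $\hat y_i,\hat y_j$ have mean zero and covariance $T$. The required expectation is therefore $\E T^2+\E[y_iy_jT]$.

The first term is as claimed by \eqref{eq:norms}, because $r_a$ is independent of $(h_{a,i},h_{a,j})$. For the second, condition on the data. Then $y_iy_j$ and $T$ are independent, and each has mean $P\inp{x_i}{x_j}$, by the first identity of \eqref{eq:layer} applied one layer at a time.
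\end{proof}

\subsection{Main Proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Sum Lemma~\ref{lem:grad} over $a$, recalling that $x_i=h_{1,i}$:
\begin{equation}\label{eq:DC}
D:=\E\|\nabla f_1\|^2=L(m_L+P^2m_1),\qquad
C:=\E\inp{\nabla f_1}{\nabla f_2}=\sum_{a=1}^L(m_Lc_a+P^2m_1c_1).
\end{equation}
By Lemma~\ref{lem:overlap}, both $c_a$ and $c_1$ lie in $[0,s_a]$. The data points are exchangeable, so
\[
\frac1\rho=\frac{nD+n(n-1)C}{n^2D}\le\frac1n+\frac1L\sum_{a=1}^Ls_a
=\frac1n+\frac1L\sum_{\phi=0}^{L-1}\frac{L-\phi}{K_\phi+2}.
\]
This is \eqref{eq:main}. Under the hypotheses of \eqref{eq:chen} we have $\frac1n+\frac1{d+2}\le\frac2{d-1}$ and $\frac1{K_\phi+2}\le\frac1{K_\phi-1}$, and \eqref{eq:chen} follows.
\end{proof}

\noindent\emph{Remark.}
Theorem~\ref{thm:main} also holds for every fixed teacher $y_i=\inp{w}{x_i}$. By rotation invariance, $\E[\inp u{x_i}\inp u{x_j}\inp{x_i}{x_j}]$ is the same for all unit vectors $u$, and summing over an orthonormal basis shows that it equals $\E\inp{x_i}{x_j}^2/d$. Since $\E[y_iy_jT]=P\,\E[y_iy_j\inp{x_i}{x_j}]$, Lemma~\ref{lem:grad} holds with $P\|w\|^2/d$ in place of $P^2$. The main proof uses only that this coefficient is nonnegative.

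\subsection{Computing the Exact Expectations}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
The two expectations are $n^2D$ and $n(n-1)C$. We have
\[
M=n^2m_L,\qquad P^2m_1=m_L\prod_{\ell=1}^{L-1}\frac{K_\ell}{K_\ell+2},\qquad c_1=\frac1{K_0+2}.
\]
Thus \eqref{eq:DC} gives the first formula and the last term of the second. It remains to find $\sum_ac_a$.

Replacing $(x_1,x_2)$ by $(x_1+x_2,\,x_1-x_2)/\sqrt2$ preserves the law of the data. For $a\ge1$, it follows that $\inp{h_{a,1}}{h_{a,2}}$ has the same law as $\frac12(\|h_{a,1}\|^2-\|h_{a,2}\|^2)$. Taking second moments gives $b_a=1-2c_a$, which also holds for $a=0$. The equality in \eqref{eq:rec} now reads $1-3c_{a+1}=\frac{K_a-1}{K_a+2}(1-3c_a)$. Hence
\[
c_a=\frac13\Big(1-\prod_{\ell=0}^{a-1}\frac{K_\ell-1}{K_\ell+2}\Big),\qquad
c_{\phi+1}-c_\phi=\frac1{K_\phi-1}\prod_{\ell=0}^{\phi}\frac{K_\ell-1}{K_\ell+2}.
\]
Substituting into $\sum_{a=1}^Lc_a=\sum_{\phi=0}^{L-1}(L-\phi)(c_{\phi+1}-c_\phi)$ gives the remaining term.
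\end{proof}

\end{document}
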